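# The exact relaxation condition for a composite algorithm with accretive and nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences $\{\alpha_n\}\subset[0,1]$ make the algorithm $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T(I+r_nB)^{-1}(x_n-r_nAx_n)$ converge weakly to a zero of $A+B$ fixed by $T$, whenever such a point exists. Here $A$ is inverse strongly accretive, $B$ is m-accretive, $T$ is nonexpansive, and the steps $r_n$ vary in a compact subinterval of their usual range. A uniform version of Reich's condition $\sum\alpha_n(1-\alpha_n)=\infty$ is sufficient in uniformly convex and 2-uniformly smooth Banach spaces. It is necessary in $\ell_2$, even when $A=0$, $B$ is bounded and linear, and $r_n\to1$. Thus Reich's condition, which suffices for constant steps, does not suffice for convergent steps. For convex minimization in Hilbert spaces, in contrast, Reich's condition remains necessary and sufficient.

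**Keywords:** Accretive operator, nonexpansive operator, relaxation parameter, weak convergence.

**2020 MSC:** 47H06, 47H09, 47J26, 90C25.

## 1. Introduction and preliminaries

To find a zero of a sum of accretive operators that is also a fixed point of a nonexpansive mapping, one can compose a forward-backward step with that mapping and then relax. This paper asks exactly how much relaxation is needed.

Let $E$ be a real uniformly convex and 2-uniformly smooth Banach space with normalized duality mapping $\mathfrak J$. Fix $K$ such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,\mathfrak Jx\rangle+K\|y\|^2,\qquad x,y\in E.$$
In a Hilbert space we take $K=1$. An operator $A:E\to E$ is *$\beta$-inverse strongly accretive*, where $\beta>0$, if $\langle Ax-Ay,\mathfrak J(x-y)\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$. An operator $B\subset E\times E$ is *m-accretive* if each $(I+rB)^{-1}$, $r>0$, is a nonexpansive mapping defined on all of $E$.

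Given such $A,B$ and a nonexpansive $T:E\to E$, we call the data $(A,B,T,\{r_n\})$ *admissible* if
$$\Omega:=(A+B)^{-1}(0)\cap\operatorname{Fix}(T)\ne\emptyset,\qquad 0<\inf_n r_n\le\sup_n r_n<2\beta/K.$$
Put $G_r=(I+rB)^{-1}(I-rA)$. Throughout, $\alpha_n\in[0,1]$ and $\lambda_n=1-\alpha_n$. The algorithm is
$$x_0\in E,\qquad x_{n+1}=\alpha_nx_n+\lambda_nTG_{r_n}x_n.\tag{1.1}$$

Takahashi and Toyoda [11] introduced this scheme for variational inequalities in Hilbert spaces. Zhao [15] proved weak convergence in the present setting when $\{\alpha_n\}$ stays in a compact subinterval of $(0,1)$; see also Qin and Yao [7]. If $r_n$ is constant, then (1.1) is the Mann iteration of one mapping, and Reich's theorem [8] requires only
$$\sum_{n}\alpha_n\lambda_n=\infty.\tag{R}$$
Xu [14] retained (R) for varying mappings that approach a fixed one at a suitably summable rate. Combettes and Yamada [5] treated forward-backward splitting with variable steps through averaged mappings. Recent results under divergent-series conditions [2, 9] keep the underlying mapping fixed.

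In (1.1), the mapping $T$ need not be averaged and the steps may vary freely. We show that (R) is then insufficient. Its exact replacement is
$$\sum_n\lambda_n=\infty,\qquad \sup_{m\le n}\ \frac{\sum_{k=m}^n\lambda_k}{1+\sum_{k=m}^n\alpha_k\lambda_k}<\infty.\tag{UR}$$

Condition (UR) implies (R). It holds if $\liminf\alpha_n>0$ and $\sum\lambda_n=\infty$. It also holds if $\alpha_n=1/2$ on a set of indices with bounded gaps, whatever the other values are. It fails whenever $\alpha_n\to0$, for example for $\alpha_n=1/\log(n+3)$. It even fails for the sequence that equals $0$ on the intervals $[2^j,2^j+j]$ and $1/2$ elsewhere.

Sufficiency (Theorem 2.1) refines the estimates of [15]. Our main contribution is necessity in $\ell_2$ (Theorem 2.2), where the mapping $T$ and the steps are constructed from the given $\{\alpha_n\}$. In Section 3 we show that (UR) is also the exact condition for equilibrium problems, whereas (R) is the exact condition for convex minimization.

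We use the following results.

**Lemma 1.1** ([13]). *For each $R>0$ there is a continuous strictly increasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that, for $\|x\|,\|y\|\le R$ and $a\in[0,1]$,*
$$\|ax+(1-a)y\|^2\le a\|x\|^2+(1-a)\|y\|^2-a(1-a)\varphi(\|x-y\|).$$

**Lemma 1.2** ([4]). *If $V:E\to E$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Vu_n\to0$, then $Vu=u$.*

**Lemma 1.3** ([8]). *Let $x_{n+1}=V_nx_n$ with $V_n:E\to E$ nonexpansive. If $p,p'$ are fixed by every $V_n$, then $\lim_n\langle x_n,\mathfrak J(p-p')\rangle$ exists.*

**Lemma 1.4** (Kirszbraun–Valentine [12]). *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

## 2. Main results

**Theorem 2.1.** *Let $E$ be uniformly convex and 2-uniformly smooth, and let the data be admissible. If* (UR) *holds, then every sequence generated by* (1.1) *converges weakly to a point of $\Omega$.*

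*Proof.* For $0<r<2\beta/K$ we have
$$\|(I-rA)x-(I-rA)y\|^2\le\|x-y\|^2-(2\beta/r-K)\|r(Ax-Ay)\|^2.\tag{2.1}$$
Thus $G_r$ is nonexpansive, and its definition gives $\operatorname{Fix}(G_r)=(A+B)^{-1}(0)$. Fix $p\in\Omega$ and $R>\|x_0-p\|$, and put
$$y_n=G_{r_n}x_n,\quad d_n=\|x_n-y_n\|,\quad v_n=\|x_n-Ty_n\|,\quad \rho_n=\|x_n-Tx_n\|.$$
The points $x_n,y_n,Tx_n,Ty_n$ all lie within distance $R$ of $p$.

*Step 1: an energy estimate.* Let $u_n=x_n-p-r_n(Ax_n-Ap)$. Accretivity of $B$ gives $\|y_n-p\|\le\|(y_n-p+u_n)/2\|$. By Lemma 1.1,
$$\|y_n-p\|^2\le\|u_n\|^2-\tfrac12\varphi\big(\|x_n-y_n-r_n(Ax_n-Ap)\|\big).$$
Together with (2.1), this gives
$$\delta_n:=\|x_n-p\|^2-\|y_n-p\|^2\ge\min\Big\{\tfrac12\varphi(d_n/2),\ \tfrac14\big(2\beta/\sup_kr_k-K\big)d_n^2\Big\}.\tag{2.2}$$
Applying Lemma 1.1 to (1.1) and summing, we obtain
$$\sum_n\big(\lambda_n\delta_n+\alpha_n\lambda_n\varphi(v_n)\big)\le R^2.\tag{2.3}$$

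*Step 2: $\sum\lambda_n=\infty$ implies $d_n\to0$.* If $y=G_sx$, then $y=(I+rB)^{-1}\big(y+\frac rs(x-y)-rAx\big)$. Hence
$$\|G_rx-G_sx\|\le|1-r/s|\,\|x-G_sx\|.$$
So $d_n$ and $\sigma_n=\|x_n-G_{r_0}x_n\|$ are comparable, with constants independent of $n$. Also $|\sigma_{n+1}-\sigma_n|\le4R\lambda_n$.

Each index $n$ with $\sigma_n\ge2\epsilon>0$ therefore begins a finite interval of indices on which $\sigma_k\ge\epsilon$ and $\sum\lambda_k\ge\epsilon/(4R)$. By (2.2) and (2.3), there are only finitely many such $n$. Thus $\sigma_n\to0$ and $d_n\to0$.

*Step 3: $\rho_n\to0$.* The point $x=\alpha_nx_n+\lambda_nTx_n$ satisfies $\|x-Tx\|\le\rho_n$ and $\|x-x_{n+1}\|\le\lambda_nd_n$. Consequently,
$$\rho_{n+1}\le\rho_n+2\lambda_nd_n,\qquad|\rho_n-v_n|\le d_n.\tag{2.4}$$
Let $M$ be the supremum in (UR), and suppose that $\rho_n\ge2\epsilon>0$ infinitely often. For large such $n$, take the largest $m<n$ with $\sum_{k=m}^{n-1}\lambda_k\ge2M$. This sum is at most $2M+1$, and $m\to\infty$ with $n$.

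By (2.4) and Step 2, eventually $v_k\ge\epsilon$ for $m\le k<n$. By (UR), $\sum_{k=m}^{n-1}\alpha_k\lambda_k\ge1$. This contradicts (2.3).

*Step 4: convergence.* Since $\sigma_n,\rho_n\to0$, Lemma 1.2 places every weak cluster point in $\Omega$. By Lemma 1.3, any two cluster points $p',p''$ satisfy $\langle p'-p'',\mathfrak J(p'-p'')\rangle=0$. Reflexivity finishes the proof. □

**Theorem 2.2.** *Suppose that $\sum\lambda_n=\infty$ and that* (UR) *fails. Then there exist, in $\ell_2$, a nonexpansive $T$ with $T0=0$, a bounded skew-adjoint linear operator $B$, steps $r_n\in[\frac12,\frac32]$ with $r_n\to1$, a point $x_0$ and a unit vector $e$ such that* (1.1) *with $A=0$ gives*
$$\langle x_{n+1}-x_n,e\rangle\ge\tfrac12\quad\text{for infinitely many }n.$$
*In particular, $\{x_n\}$ does not converge weakly. The same conclusion can be obtained with $B=0$ and a linear $1$-inverse strongly accretive $A$.*

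The construction has three parts. Lemmas 2.3 and 2.4 use small changes of the step to turn an arbitrarily slow motion into a fast one. The fast motion takes place during a long stretch with almost no relaxation, and ends with a jump in the direction $e$. Lemma 2.5 shows that one nonexpansive mapping can repeat this jump infinitely often.

Prescribing an orbit and then applying Lemma 1.4 is an idea of Genel and Lindenstrauss [6]. A curve of translates, traversed in logarithmic time, appears in Bauschke and Tung [3]. Those examples disprove strong convergence, while their orbits converge weakly.

In the rest of this section, Hilbert spaces are real and separable, and $C,c$ denote positive absolute constants. Skew-adjoint operators may be unbounded. A dot denotes a derivative.

**Lemma 2.3.** *For $0<\varepsilon\le\frac12$ there exist an integer $N=N(\varepsilon)\ge1/\varepsilon$, a Hilbert space $Y_0$, an orthogonal operator $U_0$, a skew-adjoint operator $D$, numbers $|\vartheta_m|\le\varepsilon$ and unit vectors $f_0,\dots,f_N\in\operatorname{Dom}(D^2)$ such that*
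$$U_0f_0=f_0,\qquad f_0\perp f_N,\qquad \|D^2f_m\|\le\varepsilon^4/N\quad(m\le N),$$
$$f_{m+1}=U_0e^{\vartheta_mD}f_m,\qquad e^{\vartheta_mD}f_m\perp f_N\quad(m<N).$$

*Proof.* For a large integer $P$, set
$$N=P^3,\quad\delta=P^{-7/4},\quad\omega_1=\frac{2\pi}P,\quad\omega_2=\frac{2\pi}{2P+1},\quad\vartheta_m=\frac\varepsilon2(\cos m\omega_1+\cos m\omega_2).$$
Let $Y_0=L_2(\mathbb C^2;\mathbb R)$ and $\sigma=\operatorname{diag}(e^{i\omega_1},e^{i\omega_2})$. Define $U_0f=f\circ\sigma^{-1}$, and let $D$ generate the translations $e^{\vartheta D}f=f(\cdot-\vartheta\delta(1,1))$.

Fix a smooth radial function $\psi$ of norm one supported in the unit ball. Put $f_m=\psi(\cdot-z_m)$, where
$$z_0=0,\qquad z_{m+1}=\sigma\big(z_m+\vartheta_m\delta(1,1)\big).$$
Then $U_0f_0=f_0$, the recursion for $f_m$ holds, and $\|D^2f_m\|\le C\delta^2=CP^{-1/2}/N$.

The frequencies $2\omega_l$ and $\omega_1\pm\omega_2$ lie in $[1/P,\pi]$. Summing geometric series, we find that the $l$th coordinate of $z_m$ is
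$$\delta e^{im\omega_l}\sum_{k<m}\vartheta_ke^{-ik\omega_l}=\frac{\varepsilon\delta}4me^{im\omega_l}+O(P^{-3/4}).$$
For $m<N$, the quantity
$$|Ne^{iN\omega_l}-me^{im\omega_l}|^2=(N-m)^2+Nm\,|e^{i(N-m)\omega_l}-1|^2$$
is at least $P^4$ for some $l$. This is clear if $N-m\ge P^2$. Otherwise $m\ge N/2$, and one of the coprime integers $P,2P+1$ does not divide $N-m$. For that frequency, $|e^{i(N-m)\omega_l}-1|\ge4/(2P+1)\ge\sqrt2/P$.

Thus $|z_N-z_m|\ge\varepsilon P^{1/4}/4-O(P^{-3/4})>3$ for large $P$. The orthogonality relations follow from disjointness of supports. □

**Lemma 2.4.** *Let $0<\varepsilon\le\frac12$, $N=N(\varepsilon)$ and $s\ge16N\varepsilon^{-3}$. There exist a Hilbert space $Y$, an orthogonal $U$, a skew-adjoint $S$ and, for*
$$t\in[s/2,s-N]\cup\{s-N+1,\dots,s\},$$
*numbers $|\theta(t)|\le\varepsilon$ and unit vectors $q(t)\in\operatorname{Dom}(S^2)$, $\tilde q(t)\in Y$ with the following properties.*

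(i) *On $[s/2,3s/4)$ we have $\theta=0$ and $\tilde q=q$, and $q$ traverses a great circle at speed $2\pi/s$. Moreover, $Uq(t)=q(t+1)$ if $t+1\le3s/4$.*

(ii) *We have $\theta(s)=0$, $\tilde q(s)=q(s)$, and $\tilde q(t)\perp q(s)$ for $t<s$.*

(iii) *Let $t_n\to\infty$ have increments $\tau_n=t_{n+1}-t_n\in[0,1]$, and let its values in $[s-N,s]$ be exactly $s-N,s-N+1,\dots,s$. Then*
$$\sum_{s/2\le t_n<s}\|q(t_{n+1})-(1-\tau_n)q(t_n)-\tau_nU\tilde q(t_n)\|\le C\varepsilon,$$
$$\sum_{s/2\le t_n\le s}\tau_n\big(\|e^{\theta(t_n)S}q(t_n)-\tilde q(t_n)\|+\|S^2q(t_n)\|\big)\le C\varepsilon.$$

*Proof.* Choose an odd $\nu\ge3$ and $L\in[N\varepsilon^{-3},4N\varepsilon^{-3})$ with $2^\nu L=s/2$. Set $\ell_0=N$ and, for $1\le i\le\nu$,
$$\ell_i=2^iL,\qquad\kappa_i=\frac{\pi}{2(\ell_i-\ell_{i-1})}\le\frac\pi{\ell_i},\qquad J_i=[s-\ell_i,s-\ell_{i-1}).$$
Let $Y=Y_0\oplus\mathbb R^\nu$, with standard basis $g_1,\dots,g_\nu$ in the second summand. On that summand put $U_0=I$ and $D=0$. Let $g_0=f_0$ and $Z=\operatorname{span}\{g_0,\dots,g_\nu\}$. Then $Z\perp f_N$, and $U_0=I$ on $Z$.

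Define $Q_ig_i=\kappa_ig_{i-1}$ and $Q_ig_{i-1}=-\kappa_ig_i$, with $Q_i=0$ on the orthogonal complement of these two vectors. Let $Q_{\rm o}$ and $Q_{\rm e}$ be the sums of the $Q_i$ over odd and even $i$. Each is an orthogonal direct sum of norm at most $\pi/(2L)$. Put
$$U=e^{Q_{\rm o}}U_0,\qquad S=D+\varepsilon^{-1}(Q_{\rm e}-Q_{\rm o}).$$
For $t\in J_i$, set
$$q(t)=e^{(t-s+\ell_i)Q_i}g_i,\qquad\tilde q(t)=e^{-Q_{\rm o}}e^{Q_i}q(t),\qquad\theta(t)=\begin{cases}0,&i\text{ odd},\\ \varepsilon,&i\text{ even}.\end{cases}$$
Thus $q$ turns from $g_i$ to $g_{i-1}$ during $J_i$, and $U\tilde q=e^{Q_i}q$ there. For odd $i$ we have $\tilde q=q$. For $t=s-N+m$ with $0\le m\le N$, set $q(t)=f_m$, $\theta(t)=\vartheta_m$ and $\tilde q(t)=e^{\vartheta_mD}f_m$, taking $\vartheta_N=0$. Properties (i) and (ii) follow.

For (iii), note that on $J_i$ any product of two of the operators $Q_{\rm o},Q_{\rm e}$ sends $q(t)$ to a vector of norm at most $C\ell_i^{-2}$. If $i\ge3$, then $q(t)$ and $Sq(t)$ lie in $\mathbb R^\nu$, so
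$$\|S^2q(t)\|\le C\varepsilon^{-2}\ell_i^{-2}.$$
For $t\ge s-\ell_2$, put $b=\varepsilon^2/\sqrt N$. Since $\|Df_m\|^2=-\langle D^2f_m,f_m\rangle\le b^2$, we have
$$\|D^2q\|\le b^2,\qquad\|Dq\|\le b,\qquad\|D|_Z\|\le b,\qquad\|S-D\|\le\pi b.$$
The range of $S-D$ lies in $Z$, so $\|S^2q\|\le Cb^2$. The increments with $t_n\in J_i$ sum to at most $\ell_i$. Hence
$$\sum\tau_n\|S^2q(t_n)\|\le C\varepsilon^{-2}/L+CL\varepsilon^4/N\le C\varepsilon.$$

If $i$ is even, then $Dq=0$ on $J_i$. Taylor's formula shows that $e^{\varepsilon S}q$ and $\tilde q$ both differ from $q+(Q_{\rm e}-Q_{\rm o})q$ by at most $\|S^2q\|+C\ell_i^{-2}$. If $i$ is odd, then $e^{\theta S}q=\tilde q$.

In the first sum of (iii), a step within $J_i$ contributes at most $\tau_n\kappa_i^2$, and the single step leaving $J_i$ contributes at most $C/\ell_i$. So the indices with $t_n<s-N$ contribute at most $C\varepsilon$ to each sum.

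Finally, there are $N$ nonzero increments with $s-N\le t_n<s$, all equal to $1$. For each of them,
$$\|f_{m+1}-U\tilde q\|\le\|Q_{\rm o}\|\le C/L,\qquad\|e^{\vartheta_mS}-e^{\vartheta_mD}\|\le\varepsilon\|S-D\|\le C/L.$$
These errors total at most $CN/L\le C\varepsilon$. □

We now join infinitely many of these systems. Let $(Y_j,U_j,S_j,q_j,\tilde q_j,\theta_j)$ come from Lemma 2.4 with parameters $\varepsilon_j,s_j$, where $s_1\ge200$ and $s_{j+1}\ge10s_j$. Put
$$H=L_2(0,\infty)\oplus L_2(\mathbb R)\oplus\bigoplus_{j\ge1}Y_j.$$

In the first summand, let $\gamma(t)(x)=\sqrt{2t}\,e^{-tx}$. Writing $\partial=\partial_t+\partial_{t'}$, we have
$$k(t,t'):=\langle\gamma(t),\gamma(t')\rangle=\frac{2\sqrt{tt'}}{t+t'},\qquad\partial k=\frac{(t'-t)^2}{\sqrt{tt'}\,(t+t')^2}.\tag{2.5}$$

Fix a smooth even $\Phi\ge0$ of $L_2$ norm one, supported in $[-1,1]$, with $\dot\Phi<0$ on $(0,1)$. Let $\phi(x)=\sqrt{10}\,\Phi(10x)$. In the second summand, put
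$$W(t)=\Phi(\cdot-\log t),\qquad w(t)=\phi(\cdot-\log t).$$
The $i$th derivatives of $\gamma,W,w$ have norm at most $Ct^{-i}$ for $i=1,2$.

We have $\langle W(t),w(u)\rangle=h(\log(t/u))$, where $h=\Phi*\phi$ is even, nonnegative and supported in $[-1.1,1.1]$. For $x>0$,
$$\dot h(x)=\int_0^\infty\dot\Phi(y)\big(\phi(x-y)-\phi(x+y)\big)\,dy\le0,$$
with strict inequality when $x<1.1$. In the same way, $\Phi*\Phi$ and $\phi*\phi$ are even and nonincreasing on $[0,\infty)$. Hence all inner products among values of $W$ and $w$ are nonnegative, and do not decrease when both arguments increase by $1$.

A *state* is a pair $(t,q)$ with $t\ge100$ of one of the following types. The last column defines its successor vector $q^+$.

| Type | Time $t$ | Vector $q$ | $q^+$ |
|---|---|---|---|
| 0 | outside all $[s_j/2,4s_j]$ | $0$ | $0$ |
| 1 | $[s_j/2,\,0.7s_j]$ | $q_j(t)$ | $U_jq=q_j(t+1)$ |
| 2 | $(0.7s_j,\,s_j)$ | any unit vector of $Y_j$ orthogonal to $q_j(s_j)$ | $U_jq$ |
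| 3 | $s_j$ | $q_j(s_j)$ | $w(1)$ |
| 4 | $[s_j+1,\,4s_j]$ | $w(t-s_j)$ | $w(t+1-s_j)$ |

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[0.6,2]$ and vanishes outside $[0.55,3]$. Set
$$\chi(t)=\sum_j\chi_0(t/s_j),\qquad c_0=0.1\min_{[0.1,0.9]}|\dot h|,\qquad\Gamma=3\|\dot\chi_0\|_\infty/c_0,$$
$$\mu_0(x)=\chi_0(x)^2+2\Gamma\chi_0(x)\,h\Big(\log\frac x{x-1}\Big),\qquad\mu(t)=\Gamma^2+\sum_j\mu_0(t/s_j).$$
The second term of $\mu_0$ is read as zero for $x\le1$, and it vanishes for $x\le1.4$. So $\mu_0$ is smooth and equals $1$ on $[0.6,1.4]$.

For $\Lambda\ge(1+2\sup\mu)^{1/2}$ and $q\in H$, define
$$z(t,q)=\Gamma W(t)+\chi(t)q,\qquad a(t)=\sqrt{\Lambda^2-\mu(t)},\qquad X(t,q)=a(t)\gamma(t)+z(t,q).$$
For each state, $\|z(t,q)\|^2=\mu(t)$ and $\|z(t+1,q^+)\|^2=\mu(t+1)$. Therefore
$$\|X(t,q)\|=\|X(t+1,q^+)\|=\Lambda.\tag{2.6}$$
Also $\Lambda/2\le a\le\Lambda$, and the $i$th derivative of $a-\Lambda$ is bounded by $C\Lambda^{-1}t^{-i}$ for $i=0,1,2$.

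Let $\mathcal F=\bigcup_j[0.7s_j,1.2s_j]$. At each time $t\ge100$ outside $\mathcal F$ there is exactly one state $(t,q)$, and we write $\xi(t)=X(t,q)$. This curve is smooth. By Lemma 2.4(i) and the inequality $t-s_j\ge t/6$ for $t\ge1.2s_j$,
$$\Big\|\frac{d^i}{dt^i}\big(\xi(t)-\Lambda\gamma(t)\big)\Big\|\le Ct^{-i},\qquad i=1,2,\tag{2.7}$$
with $C$ independent of $\Lambda$. If $[t,t+1]$ misses $\mathcal F$, then $X(t+1,q^+)=\xi(t+1)$.

**Lemma 2.5.** *If $\Lambda$ is a sufficiently large absolute constant, there is a nonexpansive $V:H\to H$ such that $V0=0$ and $VX(t,q)=X(t+1,q^+)$ for every state.*

*Proof.* Take states $(t,q)$ and $(t',q')$ with $t\le t'$. Primes refer to the second state. Let $\Delta$ denote the change in a quantity when both times increase by $1$ and both vectors are replaced by their successors.

It suffices to prove $\Delta\langle X,X'\rangle\ge0$. By (2.6), the prescribed mapping is then well defined and nonexpansive, and Lemma 1.4 extends it.

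First observe that
$$\Delta\langle W,W'\rangle,\quad\Delta\langle W,q'\rangle,\quad\Delta\langle q,W'\rangle,\quad\Delta\langle q,q'\rangle\ \ge0.\tag{2.8}$$
Indeed, inner products among vectors of types 1 and 2 are preserved. These vectors are orthogonal to all the other vectors involved, both before and after the step. Two vectors of type 3 have the same unit successor. An inner product of a type 3 vector with a value of $W$ or $w$ changes from zero to a nonnegative number. The remaining nontrivial cases involve only $W$ and $w$.

*Case 1: $t'\ge1.03t$.* We claim that $\Delta\langle z,z'\rangle\ge-C/\sqrt{tt'}$. In the expression
$$\langle z,z'\rangle=\Gamma^2\langle W,W'\rangle+\Gamma\chi(t')\langle W,q'\rangle+\chi(t)\big(\Gamma\langle q,W'\rangle+\chi(t')\langle q,q'\rangle\big),$$
update first $\chi(t)$, then the four inner products, and finally $\chi(t')$. These updates lose at most $C/t$, nothing, and $C/t'$, respectively. This proves the claim if $t'\le10t$.

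Let $t'>10t$. Then $\langle q,W'\rangle=0$, and the two times do not belong to the same interval $[s_j/2,4s_j]$. The first update can have an effect only if both states have type 4, say $q=w(u)$ with $u=t-s_j$ and $q'=w(u')$, and
$$2s_j-1\le t\le3s_j,\qquad|\log(u/u')|\le0.2.$$
Its loss is then at most $3\chi(t')\|\dot\chi_0\|_\infty/t$.

In this situation $\log(t/u)\in[0.4,0.7]$, so $\log(t/u')\in[0.2,0.9]$. Moreover,
$$\log\frac t{u'}-\log\frac{t+1}{u'+1}\ge\frac{t-u'}{(t+1)^2}\ge\frac{0.1}t.$$
Hence $\Delta\langle W,q'\rangle\ge c_0/t$, and the second update gains at least $\Gamma\chi(t')c_0/t$. By the choice of $\Gamma$, this covers the first loss. The claim follows.

On the other hand, (2.5) and $k/t\le2/\sqrt{tt'}$ give
$$\partial\big(a(t)a(t')k\big)\ge\tfrac14\Lambda^2\partial k-C/\sqrt{tt'}.$$
Integrate along $(t+y,t'+y)$ for $0\le y\le1$, where $(t'-t)/(t+t'+2y)\ge0.01$. With the claim, this yields
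$$\Delta\langle X,X'\rangle\ge(c\Lambda^2-C)/\sqrt{tt'}.$$

*Case 2: $t'<1.03t$ and $[t,t'+1]$ meets $\mathcal F$.* This interval lies in some $[0.6s_j,1.4s_j]$, where $\chi=1$ and $a$ is constant. So (2.5) and (2.8) give $\Delta\langle X,X'\rangle\ge0$.

*Case 3: $t'<1.03t$ and $[t,t'+1]$ misses $\mathcal F$.* Put $x=t+y$ and $x'=t'+y$ with $0\le y\le1$. Since $\xi$ and $\gamma$ have constant norms, (2.7) gives
$$\begin{aligned}\frac d{dy}\langle\xi(x),\xi(x')\rangle&=-\langle\xi(x)-\xi(x'),\dot\xi(x)-\dot\xi(x')\rangle\\&\ge\Lambda^2\partial k(x,x')-C\Lambda\frac{(t'-t)^2}{t^3}\ \ge\ (c\Lambda^2-C\Lambda)\frac{(t'-t)^2}{t^3}.\end{aligned}$$

The constants depend neither on $\Lambda$ nor on the systems being joined. One large $\Lambda$ therefore works in all cases. □

From now on, $\Lambda$ is fixed and is absorbed into $C$.

*Proof of Theorem 2.2. Step 1: the time scale.* For all $\ell,\eta>0$ there are arbitrarily late intervals of indices on which $\sum\lambda_n\ge\ell$ and $\sum\alpha_n\lambda_n\le\eta$.

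To see this, partition the indices into consecutive blocks with $\ell\le\sum\lambda_n<\ell+1$. Suppose that only $b<\infty$ blocks had $\sum\alpha_n\lambda_n\le\eta$. An interval containing exactly $m$ full blocks would then satisfy $\sum\lambda_n\le(m+2)(\ell+1)$ and $\sum\alpha_n\lambda_n\ge(m-b)\eta$. This would imply (UR).

Fix $\varepsilon\in(0,1)$ and $t_0\ge100$, to be specified below. Put $\varepsilon_j=2^{-j}\varepsilon$ and $N_j=N(\varepsilon_j)$. Choose successive disjoint intervals $I_j$ with
$$\sum_{I_j}\lambda_n\ge2N_j+1,\qquad\sum_{I_j}\alpha_n\lambda_n\le\varepsilon_j.$$
On these intervals, let $\tau_n$ be a nearest element of $\{0,1\}$ to $\lambda_n$. Elsewhere let $\tau_n=\lambda_n$. Since $\min\{\alpha_n,\lambda_n\}\le2\alpha_n\lambda_n$, each $I_j$ contains at least $2N_j$ indices with $\tau_n=1$, and
$$\sum_n|\tau_n-\lambda_n|\le2\varepsilon.\tag{2.9}$$

Set $t_{n+1}=t_n+\tau_n$ and $s_j=t_{\min I_j}+N_j$. By taking each $I_j$ late enough, we ensure that $s_1\ge2t_0$, $s_{j+1}\ge10s_j$ and $s_j\ge16N_j\varepsilon_j^{-3}$. The values of $t_n$ in $[s_j-N_j,s_j+N_j]$ are exactly the numbers $s_j+m$ with integer $|m|\le N_j$.

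*Step 2: the operators.* Construct $H\cong\ell_2$ and $V$ from these parameters. Let $S=0\oplus0\oplus\bigoplus_jS_j$, which is skew-adjoint on its natural domain.

At times in $[s_j/2,s_j]$, let $(q,\tilde q,\theta)=(q_j,\tilde q_j,\theta_j)$. On $[s_j+1,4s_j]$, let $q(t)=\tilde q(t)=w(t-s_j)$ and $\theta=0$. Outside the intervals $[s_j/2,4s_j]$, let all three vanish. Then $(t_n,\tilde q(t_n))$ is always a state. Define
$$T=Ve^S,\qquad B=S(I-S^2)^{-1},\qquad r_n=1-\theta(t_n).$$
The mapping $T$ is nonexpansive with $T0=0$. The operator $B$ is bounded and skew-adjoint, hence m-accretive. Also $r_n\in[\frac12,\frac32]$ and $r_n\to1$.

For real $y$ and $r\in[\frac12,\frac32]$,
$$\Big|\Big(1+\frac{iry}{1+y^2}\Big)^{-1}-e^{-iry}\Big|+\Big|1-\frac{iry}{1+iy}-e^{-iry}\Big|\le Cy^2.$$
With $A=0$, the first term and the spectral theorem in the complexification give
$$\|G_rx-e^{-rS}x\|\le C\|S^2x\|,\qquad x\in\operatorname{Dom}(S^2).\tag{2.10}$$
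The second term gives (2.10) for the alternative choice $B=0$, $A=I-(I+S)^{-1}$. This $A$ is a Yosida approximation, so it is $1$-inverse strongly accretive. The rest of the proof covers both choices.

*Step 3: an approximate orbit.* Put
$$\xi_n=X(t_n,q(t_n)),\qquad\zeta_n=VX(t_n,\tilde q(t_n))=X(t_n+1,\tilde q(t_n)^+).$$
Both have norm $\Lambda$. Since $S$ vanishes on the first two summands of $H$, (2.10) and Lemma 2.4(iii) yield
$$\sum_n\tau_n\|TG_{r_n}\xi_n-\zeta_n\|\le C\varepsilon.\tag{2.11}$$
We next show that
$$\sum_n\|\xi_{n+1}-(1-\tau_n)\xi_n-\tau_n\zeta_n\|\le C(\varepsilon+1/t_0).\tag{2.12}$$
For a $C^2$ curve $g$ and $\tau\in[0,1]$, we have
$$\|g(t+\tau)-(1-\tau)g(t)-\tau g(t+1)\|\le\tau\sup_{[t,t+1]}\|\ddot g\|.$$
If $[t_n,t_n+1]$ misses $\mathcal F$, apply this to $\xi$. Otherwise apply it to $a\gamma+\Gamma W$. The resulting errors total at most $C\sum\tau_n/t_n^2\le C/t_0$.

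When $[t_n,t_n+1]$ meets $[0.7s_j,1.2s_j]$, we have $\chi=1$ on it, and the $q$ component remains to be estimated.

- For $t_n<s_j$, its errors total at most $C\varepsilon_j$ by Lemma 2.4(iii).
- For $s_j\le t_n<s_j+N_j$, they vanish because $\tau_n\in\{0,1\}$.
- For $t_n\ge s_j+N_j$, they total at most $C\sum\tau_n/(t_n-s_j)^2\le C/N_j\le C\varepsilon_j$.

Summing over $j$ proves (2.12).

*Step 4: the true orbit.* Since $\|\xi_n-TG_{r_n}\xi_n\|\le2\Lambda$, estimates (2.9), (2.11) and (2.12) give
$$\sum_n\|\xi_{n+1}-\alpha_n\xi_n-\lambda_nTG_{r_n}\xi_n\|\le C(\varepsilon+1/t_0).$$
Choose $\varepsilon$ and $t_0$ so that the right side is at most $1/4$, and let $x_0=\xi_0$. Each step of (1.1) is nonexpansive, so $\|x_n-\xi_n\|\le1/4$ for all $n$.

Take $e=w(1)$. For each $j$ there is an $n$ with $t_n=s_j$ and $t_{n+1}=s_j+1$. Since $W(t)\perp e$ for $t\ge100$, we have $\langle\xi_n,e\rangle=0$ and $\langle\xi_{n+1},e\rangle=1$. Hence $\langle x_{n+1}-x_n,e\rangle\ge1/2$. □

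The two theorems combine into a characterization.

**Corollary 2.6.** *For $\{\alpha_n\}\subset[0,1]$, the following are equivalent.*

(a) *Condition* (UR) *holds.*

(b) *In every uniformly convex and 2-uniformly smooth Banach space,* (1.1) *converges weakly to a point of $\Omega$ for all admissible data and all $x_0$.*

(c) *The same conclusion holds in $\ell_2$ for all admissible data with $A=0$, $B$ bounded, linear and skew-adjoint, and $r_n\to1$.*

*Proof.* By Theorems 2.1 and 2.2, it remains only to show that (c) implies $\sum\lambda_n=\infty$. We show that it implies (R).

Regard complex $\ell_2$ as a real space, and take $A=B=0$, $Tx=ix$ and $x_0\ne0$. Then $\Omega=\{0\}$, the orbit stays in a plane, and
$$\|x_{n+1}\|^2=(1-2\alpha_n\lambda_n)\|x_n\|^2.$$
Every factor is at least $1/2$, so convergence to $0$ forces (R). □

**Remark 2.7.** Infinite dimension is essential in Theorem 2.2. Under (R), Steps 1 and 2 of the proof of Theorem 2.1 give $d_n\to0$ and $\liminf v_n=0$. In finite dimensions a subsequence then converges to some $p\in\Omega$. Since $\|x_n-p\|$ is nonincreasing, the whole sequence converges.

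## 3. Applications

We first consider convex minimization over a fixed point set, in the case where an unconstrained minimizer is feasible. Here the obstruction of Theorem 2.2 disappears.

**Theorem 3.1.** *Let $H$ be a real Hilbert space. Let $f:H\to\mathbb R$ be convex with a $1/\beta$-Lipschitz gradient, and let $g$ be proper, convex and lower semicontinuous. Let $T:H\to H$ be nonexpansive with $\operatorname{argmin}(f+g)\cap\operatorname{Fix}(T)\neq\emptyset$, and let $0<\inf r_n\le\sup r_n<2\beta$. If* (R) *holds, then*
$$x_{n+1}=\alpha_nx_n+\lambda_nT\operatorname{prox}_{r_ng}(x_n-r_n\nabla f(x_n))$$
*converges weakly to a point of that intersection. Conversely, this conclusion for all such data implies* (R).

*Proof.* Necessity follows from the rotation in Corollary 2.6, with $f=g=0$.

For sufficiency, take $B=\partial g$ and $A=\nabla f$, which is $\beta$-inverse strongly accretive by [1]. We keep the notation of Theorem 2.1. Its Steps 1 and 2 apply with $\varphi(t)=t^2$, and (2.4) holds. By its Step 4, it is enough to prove $\rho_n\to0$.

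Let $h=f+g-\min(f+g)$. The subgradient inequality for $g$, convexity of $f$ and the descent lemma give, for every $z$,
$$\langle x_n-y_n,z-y_n\rangle\le r_n\big(h(z)-h(y_n)\big)+\frac{r_n}{2\beta}d_n^2.\tag{3.1}$$
Taking $z=p$ gives $r_nh(y_n)\le(\delta_n+d_n^2)/2$. Put $e_n=2\beta h(y_n)+d_n^2$. By (2.2) and (2.3), $\sum\lambda_ne_n<\infty$.

Now take $z=y_m$ in (3.1), and add the same inequality with $m$ and $n$ exchanged. Expanding $\|x_m-x_n\|^2$ then gives
$$\|y_m-y_n\|^2\le\|x_m-x_n\|^2+2(e_m+e_n).\tag{3.2}$$

Call an index $k$ *long* if $\lambda_k>1/2$, and put $s(m,n)=\sum_{k=m}^{n-1}\alpha_k\lambda_k$. The numbers $e_k$ are summable over the long indices. If $m<n$ are consecutive long indices, then
$$\|x_n-Ty_m\|\le\alpha_mv_m+\sum_{m<k<n}\lambda_kv_k\le4Rs(m,n).$$
Thus $v_n\le\|y_m-y_n\|+4Rs(m,n)$ and $\|x_m-x_n\|\le v_m+4Rs(m,n)$. All the distances involved are at most $2R$, so (3.2) yields
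$$v_n^2\le v_m^2+2(e_m+e_n)+32R^2s(m,n).\tag{3.3}$$
If $k$ is not long, (2.4) yields
$$\rho_{k+1}^2\le\rho_k^2+32R^2\alpha_k\lambda_k.\tag{3.4}$$

For arbitrary $m<n$, sum (3.3) from the first to the last long index in $[m,n)$, if there are any. Use (2.4) at these two indices and (3.4) on the remaining end segments. We obtain
$$\rho_n^2\le\rho_m^2+32R^2s(m,n)+\eta_m,\qquad\eta_m=4\sum_{\substack{k\ge m\\k\text{ long}}}e_k+16R\sup_{k\ge m}d_k\to0.\tag{3.5}$$

Suppose that $\rho_n^2\ge3\epsilon>0$ infinitely often. For large such $n$, (R) provides a largest $m<n$ with $s(m,n)\ge\epsilon/(32R^2)$, and $m\to\infty$ with $n$. By (3.5), $\rho_k^2\ge2\epsilon-\eta_m$ for $m<k\le n$. By (2.4), eventually $v_k^2\ge\epsilon$ for $m\le k<n$. Hence $\sum_{k=m}^{n-1}\alpha_k\lambda_kv_k^2\ge\epsilon^2/(32R^2)$, contrary to (2.3). □

Equilibrium problems behave differently. Let $C\subset H$ be nonempty, closed and convex. Let $F:C\times C\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Assume that $F(x,\cdot)$ is convex and lower semicontinuous, and that $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for all $x,y,z\in C$.

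Write $\operatorname{Sol}(F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$. The resolvent $T_r^Fx$ is the unique $z\in C$ with
$$rF(z,y)+\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$
By [10], there is a maximal monotone operator $B_F$ such that $B_F^{-1}(0)=\operatorname{Sol}(F)$ and $T_r^F=(I+rB_F)^{-1}$ for all $r>0$.

**Theorem 3.2.** *Condition* (UR) *is necessary and sufficient for*
$$x_{n+1}=\alpha_nx_n+\lambda_nTT_{r_n}^Fx_n$$
*to converge weakly to a point of $\operatorname{Sol}(F)\cap\operatorname{Fix}(T)$ for all $H,C,F$ as above, all nonexpansive $T:C\to C$ making this intersection nonempty, all $x_0\in H$, and all steps with $0<\inf r_n\le\sup r_n<\infty$.*

*Proof.* For sufficiency, apply Theorem 2.1 to $A=0$, $B=B_F$ and $TP_C$, where $P_C$ is the metric projection. The zero operator admits every $\beta>0$, and $\operatorname{Fix}(TP_C)=\operatorname{Fix}(T)$.

For necessity, let $B$ be bounded and skew-adjoint on $C=H=\ell_2$. The bifunction $F(x,y)=\langle Bx,y-x\rangle$ satisfies the assumptions, with $\operatorname{Sol}(F)=B^{-1}(0)$ and $T_r^F=(I+rB)^{-1}$. So the stated convergence implies Corollary 2.6(c), and hence (UR). □
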